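# Adaptive Sketching at the Second-Order Effective Dimension for Regularized Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Lacotte and Pilanci showed that an adaptive iterative Hessian sketch solves ridge regression at a linear rate $\rho$ with $O(d_e/\rho)$ sketched rows, where $d_e$ is the trace of the ridge hat matrix. We replace $d_e$ by $d_2$, the trace of the *square* of that matrix. One always has $d_2\le d_e$, and $d_2$ can stay bounded while $d_e$ grows polynomially with the dimension. The method uses a shifted, possibly negative, regularizer and one memory term. For Gaussian embeddings and any $\rho\in(0,1)$ and $\eta\in(0,1]$, it converges at rate $\rho$ with $(1+\eta)d_2/\rho$ rows, plus a term independent of the data. It needs no knowledge of the spectrum, and its error bound involves no condition number. Sparse embeddings give linear convergence with $d_2$ rows up to logarithmic factors. Finally, we prove that no algorithm using an oblivious sketch and gradient evaluations can replace the square by a higher power.

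## 1 Introduction

Given $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and $\nu>0$, consider the problem
$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{f(x):=\tfrac12\|Ax-b\|^2+\tfrac{\nu^2}2\|x\|^2\Big\}.\tag{1}$$
The iterative Hessian sketch (IHS) [1] draws a random matrix $S\in\mathbb R^{m\times n}$ and preconditions the exact gradients of $f$ with $H_S:=A^\top S^\top SA+\nu^2I$. The sketch size $m$ determines its memory and its factorization cost. Writing $\sigma_1\ge\dots\ge\sigma_d$ for the singular values of $A$, set
$$a_j:=\frac{\sigma_j^2}{\sigma_j^2+\nu^2},\qquad d_p:=\sum_{j=1}^d a_j^p,\qquad d_e:=d_1 .$$

When the effective dimension $d_e$ is known, momentum gives the rate $d_e/m$ [2]. The main result of Lacotte and Pilanci [3, Theorems 5 and 6] removes the need to know it. For Gaussian embeddings, their method reaches the rate $\rho$ with $m=O(d_e/\rho)$; the bound is about $40d_e/\rho$ for small $\rho$. Their sequel [4] covers conjugate gradients and sparse embeddings, with guarantees that again require at least order $d_e$ rows.

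This scaling is unavoidable if $H_S$ is to approximate the Hessian spectrally. It is costly when the spectrum has a long tail. For example, if $\sigma_j^2=j^{-3/4}$ and $\nu\le1$ is fixed, then $d_e\asymp d^{1/4}/\nu^2$ as $d\to\infty$, while $d_2=O(\nu^{-8/3})$.

Our goal is to show that a spectral approximation is unnecessary. In the $m\times m$ matrix $SAA^\top S^\top$, the small singular values contribute nearly a multiple of the identity. That multiple is governed by $d_e/m$, but it can be estimated and cancelled. The remaining fluctuations are governed by $d_2/m$.

### 1.1 Notations

Dividing $A$ and $b$ by $\nu$, we assume $\nu=1$. Adding zero rows if necessary, we assume $n\ge\max\{d,2\}$. Our methods are equivariant under rotations of $\mathbb R^d$, so in their analysis we write $A=U\Sigma$, with $U^\top U=I_d$ and $\Sigma$ diagonal. Put
$$H:=A^\top A+I,\qquad D:=\operatorname{diag}(\sqrt{a_j}),\qquad Y:=SA,\qquad X:=YH^{-1/2}=SUD,$$
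and $C_S:=H^{-1/2}H_SH^{-1/2}=I-D^2+X^\top X$.

The error at $x$ is $\delta(x):=f(x)-f(x^*)$. For iterates we write $\Delta_t:=H^{1/2}(x_t-x^*)$ and $\delta_t:=\delta(x_t)=\frac12\|\Delta_t\|^2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Constants $C,c>0$ may change from line to line. Arithmetic is exact.

### 1.2 Overview of our contributions

Our main result is Theorem 4. With probability $1-\beta$, an adaptively sized Gaussian sketch satisfies
$$m\le\frac{(1+\eta)\,d_2+C_\eta\log(2/(\rho\beta))}{\rho},\qquad \frac{\delta_t}{\delta_0}\le C_\eta\Big(1+\frac{d_e}m\Big)\rho^{t-2}\quad\text{for all }t,$$
at the cost of one gradient per iteration. This improves [3, Theorem 5] in three ways.

- The dimension $d_e$ becomes $d_2$, which is a gain by an unbounded factor.
- The leading constant becomes $1+\eta$, for every rate $\rho<1$.
- The factor $1+\sigma_1^2/\nu^2$ disappears from the error bound.

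The proof compares the moments of the error dynamics with those of a white Wishart matrix of dimension about $d_2$.

Theorem 5 treats sparse embeddings, which can be applied in nearly linear time. Theorem 6 shows that $d_2$ cannot be replaced by $d_p$ for any $p>2$, or even by a polynomial in $d_p$. We do not treat the subsampled Hadamard transform, and we do not optimize $C_\eta$.

### 1.3 Other related work

The guarantees for Nyström preconditioning [5], multi-level sketching of regularized systems [6] and refreshed sampling [7] also use sketches of size at least $d_e$. Recursive preconditioning [8] and block Krylov preconditioning [9] give running times that depend on the number of large singular values. They use larger intermediate sketches, or whole blocks of products with $A$. Our results concern the size of a single oblivious sketch followed by logarithmically many gradients. We do not claim the best running time in every regime.

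The quantity $d_2$ is familiar from the variance of ridge regression [10]. The shifted regularizer $\nu^2(1-d_e/m)$ was introduced for debiasing in [11], and negative shifts are analyzed asymptotically in [12]. Our estimator of the shift is that of Romanov, Zhang and Pilanci [13], whose guarantees require $m\ge1.5\,d_e$. The recent preprint [14] also concerns Hessian sketching below $d_e$. Its full text was not available to us, so we make no comparison with it and claim no priority for the general idea of taking $m<d_e$.

Our memory term is an Onsager correction in the sense of approximate message passing [15]. The use of Chebyshev polynomials to remove backtracking from Wishart moments appears in [16]. The idea of comparing moments with those of a smaller standard Gaussian matrix comes from [17].

## 2 Preliminaries

Fix a shift $\tau\in\mathbb R$ and a target rate $\rho\in(0,1)$, and let $B_\tau:=YY^\top+(1-\tau)I_m$. Starting from $x_0$ and $w_0=0\in\mathbb R^m$, the *corrected IHS* is
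$$\begin{aligned}\widetilde w_t&=B_\tau^{-1}\big(Y\nabla f(x_t)-\tau w_t\big),\\ x_{t+1}&=x_t-(1-\rho)\big(\nabla f(x_t)-Y^\top\widetilde w_t\big),\\ w_{t+1}&=\rho w_t+(1-\rho)\widetilde w_t .\end{aligned}\tag{2}$$
For $\tau=0$, the Woodbury identity shows that this is the usual IHS with step size $1-\rho$. We will take $\tau\approx d_e/m$, which may be far larger than one.

Convergence is governed by the non-symmetric matrix
$$T_\tau:=\begin{pmatrix}XX^\top-\tau I&XD\\-DX^\top&-D^2\end{pmatrix}.$$

**Definition 1.** A square matrix $T$ is *$(K,s)$-stable* if $\|T^t\|\le Ks^{t-1}$ for every integer $t\ge0$.

The next two results are deterministic. They are proved in Appendices A.1 and C.1.

**Theorem 1.** *Suppose that $T_\tau$ is $(K,s)$-stable with $s^2<\rho$, and that $\|X\Delta_0\|\le\chi\|\Delta_0\|$. Then $B_\tau\succ0$, the matrix $B_\tau^{-1}$ is the upper left block of $(I+T_\tau)^{-1}$, and for all $t\ge0$,*
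$$\delta_t\le\Big(1+\frac{K^2(1+\|X\|^2)(1+\chi^2)}{s^2(\rho-s^2)}\Big)\rho^t\,\delta_0 .$$

**Lemma 1.** *If $T$ is $(K,s)$-stable and $\|E\|\le\theta s^2/K$, then $T+E$ is $((1+\theta)K,(1+\theta)s)$-stable.*

## 3 Convergence rates for Gaussian and sparse embeddings

To apply Theorem 1, we need a shift that is computable from $Y$ and makes $T_\tau$ stable.

### 3.1 The Gaussian case

Let $\widehat\tau$ be the unique real number such that
$$B_{\widehat\tau}\succ0\qquad\text{and}\qquad\operatorname{tr}B_{\widehat\tau}^{-1}=m.\tag{3}$$
It exists because $\operatorname{tr}B_\tau^{-1}$ increases from $0$ to $\infty$ on the interval where $B_\tau\succ0$. The following theorem is proved in Appendix B.1.

**Theorem 2.** *For each $\gamma\in(0,1/10]$ there are $C,c>0$ with the following property. Let $S$ have independent $\mathcal N(0,1/m)$ entries. Let $k$ be an integer with $d_2\le k\le e^{-12\gamma}m$ and $k\ge C\log(2m/k)$, and put $\tau_*:=d_e/m$. Then, with probability at least $1-e^{-ck}$:*

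*(i) $T_{\tau_*}$ is $\big(4/\gamma,\ e^{5\gamma}\sqrt{k/m}\big)$-stable;*

*(ii) $|\widehat\tau-\tau_*|\le\gamma^2k/(4m)$.*

No relation between $m$ and $d_e$ is assumed.

### 3.2 The sparse case

Fix $\beta\in(0,1/2)$ and let $\ell:=\log(n/\beta)$. A *sparse embedding* has independent columns. Each column has $\zeta=\lceil C\ell\rceil$ nonzero entries $\pm\zeta^{-1/2}$, in uniformly random positions and with independent uniform signs. Here $C$ is a large absolute constant. The following theorem is proved in Appendix B.2.

**Theorem 3.** *There is an absolute constant $C_1$ such that the following holds. Let $S$ be a sparse embedding with $C_1(1+d_2)\ell^5\le m\le n$, and let $\tau:=\lambda_{\min}(YY^\top)$. With probability at least $1-\beta$, the matrix $T_\tau$ is $(6,1/2)$-stable and $C_S\succeq I/(12n)$.*

## 4 Adaptive methods that require no spectral information

A Gaussian sketch reveals whether it is large enough, so no gradient step has to be rejected.

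> **Algorithm 1 (Gaussian embeddings).** Input: $x_0$, $\rho\in(0,1)$, $\eta\in(0,1]$, $\beta\in(0,1/2)$.
>
> 1. Set $\gamma=\frac1{21}\log(1+\eta)$ and $m=m_0:=\lceil C_\eta\,\rho^{-1}\log(2/(\rho\beta))\rceil$.
> 2. Let $\sqrt m\,S$ consist of the first $m$ rows of a standard Gaussian array. Compute $Y=SA$, the shift $\widehat\tau$ from (3), and $\widehat\rho:=1-m/\operatorname{tr}B_{\widehat\tau}^{-2}$.
> 3. Let $k(m):=\lfloor e^{-14\gamma}\rho m\rfloor$. If $\widehat\rho>e^{-3\gamma}k(m)/m$, set $m\leftarrow\lceil e^\gamma m\rceil$ and return to Step 2.
> 4. Run (2) with $\tau=\widehat\tau$.

For sparse embeddings we follow [3] and double $m$ when the sketched Newton decrement shows too little progress. We compare that decrement with the decrease of $f$, which makes the test a certificate.

> **Algorithm 2 (sparse embeddings).** Input: $x_0$ and $\varepsilon,\beta\in(0,1/2)$.
>
> 1. Set $x=x_0$ and $m=\lceil C_1\ell^5\rceil$.
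> 2. If $m>n$, solve (1) directly and stop. Otherwise draw a sparse embedding $S$, and set $\tau=\lambda_{\min}(YY^\top)$.
> 3. Run $\lceil C\log n\rceil$ steps of (2) from $x$, with $\rho=1/2$ and $w_0=0$. Call the result $x^+$, and let $g=\nabla f(x^+)$.
> 4. If $n^2g^\top H_S^{-1}g>f(x)-f(x^+)$, double $m$ and return to Step 2.
> 5. Accept $x\leftarrow x^+$. Output $x$ after $\lceil\log(1/\varepsilon)/\log n\rceil$ acceptances. Until then, return to Step 3.

### 4.1 Convergence guarantees

The next two theorems are proved in Appendices A.2 and A.3.

**Theorem 4 (Gaussian embeddings).** *For every $\eta\in(0,1]$ there is a constant $C_\eta$ such that the following holds for all $A,b,x_0,\rho,\beta$. With probability at least $1-\beta$, Algorithm 1 selects a sketch size with*
$$\frac{d_2}\rho\le m\le\max\Big\{m_0,\ \frac{(1+\eta)d_2+3}{\rho}\Big\},$$
*its shift satisfies $|m\widehat\tau-d_e|\le\eta\rho m$, and for all $t\ge0$ simultaneously,*
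$$\delta_t\le C_\eta\Big(1+\frac{d_e}m\Big)\rho^{t-2}\,\delta_0 .$$

Since $d_e/m\le\widehat\tau+1$ on this event, the number of iterations needed for a given accuracy can be determined from the sketch.

**Theorem 5 (sparse embeddings).** *The output of Algorithm 2 always satisfies $\delta(x)\le\varepsilon\delta_0$. With probability at least $1-\beta$, all its sketches have at most $\overline m=O((1+d_2)\ell^5)$ rows, and it evaluates $O(\log(1/\varepsilon)+\log n\cdot\log(2+d_2))$ gradients.*

### 4.2 Time and space complexity

Let $N_A:=\operatorname{nnz}(A)+n$. A sparse sketch costs $O(\ell N_A)$. Forming and diagonalizing $YY^\top$ costs $O(m^2(d+m))$, with the usual cubic count for diagonalization. One step of (2), or one test, then costs $O(N_A+m(d+m))$.

On the event of Theorem 5, the total time is therefore
$$O\Big(\big(N_A+\overline m(d+\overline m)\big)\big(\log(1/\varepsilon)+\ell\log(2+d_2)\big)+\overline m^2(d+\overline m)\Big).$$
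Up to logarithmic factors, this is $N_A+d(1+d_2)^2$ time and $d(1+d_2)$ working memory. The corresponding bounds in [3, Section 4.2] are $nd+d\,d_e^2$ and $d\,d_e$.

## 5 The exponent two cannot be increased

An *$(m,t)$-algorithm* is a randomized procedure of the following form. It chooses $S\in\mathbb R^{m\times n}$ independently of the data, observes $SA$, evaluates $\nabla f$ at $t$ adaptively chosen points, and outputs $\widehat x$. Its other computations are unrestricted. The following theorem is proved in Appendix A.4.

**Theorem 6.** *For every $p>2$ there is a constant $C$ such that the following holds. Let $t\ge1$ and $m\ge k:=\lceil Ct^4\rceil$. There are dimensions $d\le m^C$ and $n$ for which every $(m,t)$-algorithm has an instance with $\nu=1$, $d_p\le k+1$ and $\sigma_1\le Ck^2$ on which*
$$\mathbb P\big(\delta(\widehat x)\ge\delta(0)/(Ct^2)\big)\ge1/2 .$$

Take $m$ to be any fixed power of $k$. Then $d$ and $\sigma_1$ are polynomial in $t$. Consequently, a sketch size polynomial in $d_p$ and $\log d$ cannot guarantee $\delta_t\le\operatorname{poly}(d,\sigma_1/\nu)\,\rho^t\delta_0$ for any fixed $\rho<1$. Theorem 4 gives such a guarantee for $p=2$.

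## A Proofs of main results

### A.1 Proof of Theorem 1

For $\theta\in[0,1]$, both $I+\theta T_\tau$ and its lower right block $I-\theta D^2$ are invertible. Hence so is the Schur complement
$$F(\theta)=(1-\theta\tau)I+\theta X(I-\theta D^2)^{-1}X^\top .$$
This matrix is symmetric and continuous in $\theta$, with $F(0)=I$ and $F(1)=B_\tau$. The first two claims follow.

Define the linear maps
$$\Phi(\Delta,w):=(X\Delta-\tau w,\,-D\Delta),\qquad J(w,y):=(X^\top w+Dy,\,w),\qquad N:=J\Phi .$$
Then $\Phi J=T_\tau$, so $N^j=JT_\tau^{j-1}\Phi$ for $j\ge1$.

Let $\widetilde x:=x_t-\nabla f(x_t)+Y^\top\widetilde w_t$. The definition of $\widetilde w_t$ and the identity $\nabla f(x_t)=H(x_t-x^*)$ give
$$\widetilde w_t=Y(x_t-\widetilde x)-\tau(w_t-\widetilde w_t),\qquad H(\widetilde x-x^*)=Y^\top\widetilde w_t-A^\top A(x_t-\widetilde x).$$
Put $z_t:=(\Delta_t,w_t)$, $\widetilde z:=(H^{1/2}(\widetilde x-x^*),\widetilde w_t)$ and $v:=z_t-\widetilde z$. The two identities say that $\widetilde z=Nv$. Since $z_{t+1}=\rho z_t+(1-\rho)\widetilde z$, we obtain
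$$z_t=(I+N)v,\qquad z_{t+1}=(\rho I+N)v .$$

Let $\Pi(\Delta,w):=\Delta$ and $|z|^2:=\sum_{j\ge0}\rho^{-j}\|\Pi N^jz\|^2$. This is a finite positive semidefinite quadratic form, and $|Nv|^2\le\rho|v|^2$. Expanding the squares gives
$$|z_{t+1}|^2-\rho|z_t|^2=(1-\rho)\big(|Nv|^2-\rho|v|^2\big)\le0 .$$
Thus $2\delta_t\le|z_t|^2\le\rho^t|z_0|^2$.

For $j\ge1$, stability gives
$$\|\Pi N^jz_0\|^2\le(1+\|X\|^2)\,K^2s^{2j-4}\,(1+\chi^2)\|\Delta_0\|^2.$$
The result follows from $\sum_{j\ge1}\rho^{-j}s^{2j-4}=1/(s^2(\rho-s^2))$. ∎

### A.2 Proof of Theorem 4

**A concave function of the regularizer.** Let $\mathcal H(\lambda):=m/\operatorname{tr}(YY^\top+\lambda I)^{-1}$ for $\lambda>-\lambda_{\min}(YY^\top)$. As a harmonic mean, $\mathcal H$ is concave, and it increases from $0$ to $\infty$. By Cauchy–Schwarz,
$$\mathcal H'(\lambda)=\frac{m\operatorname{tr}(YY^\top+\lambda I)^{-2}}{(\operatorname{tr}(YY^\top+\lambda I)^{-1})^2}\ge1.\tag{4}$$
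The function $h(\mu):=\mu-\mathcal H^{-1}(\mu)$ is concave on $(0,\infty)$, with $h(1)=\widehat\tau$ and $h'(1)=\widehat\rho$.

Its deterministic counterpart is
$$h_0(\mu):=\frac1m\sum_j\frac{\mu\sigma_j^2}{\sigma_j^2+\mu},\qquad h_0'(\mu)=\frac{d_2(\mu)}m,\qquad d_2(\mu):=\sum_j\frac{\sigma_j^4}{(\sigma_j^2+\mu)^2}.$$
Here $d_2(\mu)$ decreases to zero and $\mu^2d_2(\mu)$ is nondecreasing.

The solution of (3) for the matrix $A/\sqrt\mu$ is $h(\mu)/\mu$. So, when $d_2(\mu)\le k$, the conclusion of Theorem 2(ii) for that matrix reads
$$|h(\mu)-h_0(\mu)|\le\mu\gamma^2k/(4m).\tag{5}$$

**The good event.** The candidate sizes $m$ form a deterministic, geometrically increasing sequence. For large $C_\eta$, each $k=k(m)$ is at least $\rho m/2$ and satisfies $C\log(2m/k)\le k\le e^{-12\gamma}m$. For each candidate we apply Theorem 2 to $A/\sqrt\mu$ at the following values.

- If $d_2>k$, we use $\mu_*$ and $e^\gamma\mu_*$, where $\mu_*>1$ solves $d_2(\mu_*)=k$.
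- If $d_2\le k$, we use $\mu=1$. If moreover $d_2\le e^{-6\gamma}k$, we also use $\mu=e^{-\gamma}$.

All these values satisfy $d_2(\mu)\le k$. We also require $\|X\Delta_0\|\le2\|\Delta_0\|$, which fails with probability at most $e^{-m/2}$. The total failure probability is at most $\sum_m3e^{-c\rho m}\le\beta$. Assume that no failure occurs.

**The test.** If $d_2>k$, concavity and (5) give
$$\widehat\rho\ge\frac{h(e^\gamma\mu_*)-h(\mu_*)}{(e^\gamma-1)\mu_*}\ge\frac km\Big(e^{-2\gamma}-\frac{\gamma^2}4\coth\frac\gamma2\Big)>e^{-3\gamma}\frac km .$$
If $d_2\le e^{-6\gamma}k$, they give
$$\widehat\rho\le\frac{h(1)-h(e^{-\gamma})}{1-e^{-\gamma}}\le\frac km\Big(e^{-4\gamma}+\frac{\gamma^2}4\coth\frac\gamma2\Big)\le e^{-3\gamma}\frac km .$$
In both cases we used $\coth(\gamma/2)\le3/\gamma$ and $\gamma\le0.034$.

The accepted size therefore has $d_2\le k(m)\le\rho m$. A rejected size $m'$ has $k(m')<e^{6\gamma}d_2$, so $m'<e^{14\gamma}(e^{6\gamma}d_2+1)/\rho$. The next size is at most $e^\gamma m'+1\le((1+\eta)d_2+3)/\rho$.

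**Convergence.** At the accepted size, Theorem 2 applies to $A$, with $K=4/\gamma$ and $s=e^{5\gamma}\sqrt{k/m}\le e^{-2\gamma}\sqrt\rho$. Part (ii) gives the claimed bound on $|m\widehat\tau-d_e|$. It also gives $\|T_{\widehat\tau}-T_{\tau_*}\|\le\gamma s^2/K$.

By Lemma 1, $T_{\widehat\tau}$ is $(2K,e^{-\gamma}\sqrt\rho)$-stable. Moreover, $\|X\|^2\le\tau_*+\|T_{\tau_*}\|\le d_e/m+K$. Theorem 1 with $\chi=2$ completes the proof. ∎

### A.3 Proof of Theorem 5

The choice of $\tau$ gives $B_\tau\succeq I$, so (2) is always defined. Since $\|X\|^2\le\|S\|_F^2=n$, we always have $C_S\preceq2nI$. Hence $\delta(x^+)\le n\,g^\top H_S^{-1}g$. As $f(x)-f(x^+)\le\delta(x)$, every acceptance reduces the error by a factor of at least $n$. This proves the first claim.

Consider the first sketch with $m\ge C_1(1+d_2)\ell^5$, if one is drawn. With probability at least $1-\beta$, it satisfies Theorem 3. Theorem 1 with $\chi^2=n$ then shows that, from any starting point $x$, $t$ steps give
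$$\delta(x^+)\le Cn^22^{-t}\delta(x),\qquad g^\top H_S^{-1}g\le24n\,\delta(x^+).$$
The test passes once $(24n^3+1)\delta(x^+)\le\delta(x)$, and this holds for $t=\lceil C\log n\rceil$. So this sketch is never replaced, and there are $O(\log(2+d_2))$ doublings. ∎

### A.4 Proof of Theorem 6

We reduce to the following lemma, which is proved in Appendix C.2.

**Lemma 2.** *Let $\Gamma\in\mathbb R^{k\times k}$ have independent $\mathcal N(0,1/k)$ entries, and let $u$ be a fixed unit vector. Suppose that an algorithm outputs $y$ after $q-2$ adaptive rounds, each consisting of one matrix-vector product with $\Gamma^\top$ followed by one with $\Gamma$. If $k\ge1000q^4$, then $\|\Gamma y-u\|\ge1/(6q)$ with probability at least $0.9$.*

**The instance.** Let $d:=\lceil m^{15p/(p-2)}\rceil$ and $\alpha:=d^{-1/p}$. Take $\Gamma$ and $u$ as in the lemma. Independently, let $W\in\mathbb R^{d\times k}$ have $\mathcal N(0,1/d)$ entries, and let $U\in\mathbb R^{n\times d}$ be a uniformly random matrix with orthonormal columns. Set
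$$M:=\alpha I+k^4W\Gamma^\top\Gamma W^\top,\qquad A:=UM^{1/2},\qquad b:=k^2UM^{-1/2}W\Gamma^\top u .$$
Then $d_p\le k+d\alpha^p=k+1$. Up to an additive constant, $2f$ equals
$$\phi(x):=\|k^2\Gamma W^\top x-u\|^2+(1+\alpha)\|x\|^2 .$$

By the standard Gaussian singular value bounds [18, 19], with probability at least $0.9$ the singular values of $W$ lie in $[1/2,2]$ and those of $\Gamma$ lie in $[c/k,3]$. On this event, $\sigma_1\le7k^2$. Evaluating $\phi$ at $k^{-2}W(W^\top W)^{-1}\Gamma^{-1}u$ also gives $\min\phi=O(k^{-2})$. Since $\phi(0)=1$,
$$\delta(\widehat x)/\delta(0)\ge\|k^2\Gamma W^\top\widehat x-u\|^2-O(k^{-2}).\tag{6}$$

**Reduction to a Gaussian sketch.** We may assume that $S$ has orthonormal rows. The gradients do not depend on $U$. As $n\to\infty$, the law of $\sqrt n\,SU$, which does not depend on $S$, converges in total variation to that of a standard Gaussian matrix [20]. For large $n$, at a cost of $0.1$ in probability, we may therefore replace the rescaled sketch by
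$$Y=ZW^\top+\sqrt\alpha\,G_2,\qquad Z:=k^2G_1\Gamma,$$
where $G_1\in\mathbb R^{m\times k}$ and $G_2\in\mathbb R^{m\times d}$ are independent standard Gaussian matrices.

**A model in which the sketch is independent of $\Gamma$.** Consider instead
$$Y=\sqrt\alpha\,G_2,\qquad W=W'+\frac{Y^\top Z}{\alpha d},\tag{7}$$
where $W'$ has independent $\mathcal N(0,1/d)$ entries.

Condition on $(G_1,\Gamma)$ and put $\bar Z:=Z/\sqrt{\alpha d}$. Let $y$ be a column of $Y/\sqrt\alpha$, and let $v$ be the corresponding row of $\sqrt d\,W$. In both models, these $d$ pairs are independent centered Gaussian vectors whose covariance has determinant one.

In the first model, $y=\bar Zv+g$, with $v$ and $g$ independent standard Gaussian vectors. In (7), the density is proportional to $\exp(-\frac12\|y\|^2-\frac12\|v-\bar Z^\top y\|^2)$. The Kullback–Leibler divergence of the first model from the second is therefore
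$$\frac d2\Big(\mathbb E\|y\|^2+\mathbb E\|v-\bar Z^\top y\|^2-m-k\Big)=\frac d2\|\bar Z^\top\bar Z\|_F^2\le\frac{\|Z\|_F^4}{2\alpha^2d}.$$
We have $\mathbb E\|Z\|_F^4\le9m^2k^{12}\le9m^{14}$ and $\alpha^2d\ge m^{15}$. By Pinsker's inequality, passing to (7) costs at most another $0.1$ in probability.

**Simulation.** In (7), the matrices $Y,W',G_1$ are independent of $\Gamma$. Given them, a product with $W^\top$ needs one product with $\Gamma^\top$, and a product with $W$ needs one with $\Gamma$. Hence the gradient
$$\nabla f(x)=(1+\alpha)x+k^2W\Gamma^\top(k^2\Gamma W^\top x-u)$$
takes two rounds, and computing $k^2W^\top\widehat x$ takes one more.

Lemma 2 with $q=2t+3\le5t$ bounds the norm in (6) below by $1/(30t)$, except with probability $0.1$. The four exceptional probabilities sum to at most $0.4$. For large $C$, averaging over the instance proves the theorem. ∎

## B Proofs of concentration inequalities

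### B.1 Gaussian embeddings: proof of Theorem 2

Write $\tau=\tau_*$, $T=T_\tau$ and $r:=\sqrt{k/m}$. We have $X=GD$, where $G$ has independent $\mathcal N(0,1/m)$ entries. In particular, $\mathbb EXX^\top=\tau I$ and $\mathbb EX^\top X=D^2$.

#### Reduced words

Let $Z_1\cdots Z_j$ be a word whose letters alternate between $X$ and $X^\top$. Define its *reduction* by
$$[Z_1\cdots Z_j]:=Z_1[Z_2\cdots Z_j]-\mathbb E(Z_1Z_2)\,[Z_3\cdots Z_j],$$
where words of length zero or one are left unchanged. Equivalently, sum over all sets $\mathcal J$ of disjoint pairs of adjacent letters, with sign $(-1)^{|\mathcal J|}$, after replacing each pair in $\mathcal J$ by its expectation. This description shows that reduction commutes with transposition.

Put $Q_t:=[(XX^\top)^t]$, $L_t:=[X(X^\top X)^t]$ and $P_t:=[(X^\top X)^t]$. Then
$$\begin{aligned}Q_{t+1}&=XL_t^\top-\tau Q_t,&L_t^\top&=X^\top Q_t-D^2L_{t-1}^\top,\\ L_t&=XP_t-\tau L_{t-1},&P_t&=X^\top L_{t-1}-D^2P_{t-1}.\end{aligned}\tag{8}$$
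Multiplying on the left by $T$ and using (8), induction gives
$$T^t=\begin{pmatrix}Q_t&L_{t-1}D\\-DL_{t-1}^\top&-DP_{t-1}D\end{pmatrix},\qquad t\ge1.\tag{9}$$

#### Comparison with a white Wishart matrix

By the *white model* we mean the same construction, with the same $m$, in which $d=k$, $D=I_k$ and $\tau=r^2$.

**Lemma 3.** *Let $Z$ be one of $Q_t$, $L_{t-1}D$ and $DP_{t-1}D$. For all integers $t,q\ge1$, the moment $\mathbb E\operatorname{tr}(ZZ^\top)^q$ is at most its value in the white model.*

*Proof.* The case $Z=DP_0D=D^2$ is immediate. In the other cases, the trace is a cyclic product of $2q$ reduced words.

First ignore the reductions. Between consecutive letters there is a summation index, which we call a row position or a column position. A column position with index $j$ has weight $a_j$ if it lies inside a word. It has weight $a_j^2$ if it lies between two words, because there it carries an additional factor $D^2$.

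Wick's formula writes the expectation as a sum over pairings $\pi$ of the letters. Pairing two letters identifies their row positions and identifies their column positions. This partitions the positions into classes, and $\pi$ contributes
$$m^{-|\pi|}\;m^{\#\{\text{row classes}\}}\prod_{\text{column classes }\mathcal C}\ \sum_ja_j^{n(\mathcal C)}.\tag{10}$$
Here $|\pi|$ is the number of pairs. The exponent $n(\mathcal C)$ counts the positions in $\mathcal C$, with those between words counted twice.

Replacing the pairs in a set $\mathcal J$ by their expectations restricts the sum to pairings $\pi\supseteq\mathcal J$. By inclusion–exclusion, the reductions therefore remove exactly those pairings that pair two adjacent letters of the same word.

A position forms a class by itself only when its two neighboring letters are paired with each other. In a surviving pairing, such a position must lie between words. Hence $n(\mathcal C)\ge2$ for every column class, and its factor in (10) is at most $d_2\le k$.

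In the white model, the same pairings survive and each such factor equals $k$. All terms are nonnegative, so the claim follows. ∎

**Lemma 4.** *For integers $t,q\ge1$ with $2tq\le\gamma^3k$,*
$$\mathbb E\|T^t\|^{2q}\le18k\,\big(6t\,r^{t-1}e^{2\gamma t}\big)^{2q}.$$

*Proof.* We first work in the white model. Define polynomials by $\varphi_{-1}=0$, $\varphi_0=1$ and
$$\varphi_{t+1}(x)=(x-1-r^2)\varphi_t(x)-r^2\varphi_{t-1}(x).$$
Thus $\varphi_t(x)=r^tU_t\big(\frac{x-1-r^2}{2r}\big)$, where $U_t$ is the Chebyshev polynomial of the second kind. Induction in (8) gives
$$L_t=G\varphi_t(G^\top G),\qquad P_t=(\varphi_t+r^2\varphi_{t-1})(G^\top G),\qquad Q_t=(\varphi_t+\varphi_{t-1})(GG^\top).$$

Let $u\ge0$ be the least number such that all $k$ singular values of $G$ lie within $r(1+u)$ of $1$. The Davidson–Szarek bound [18, Theorem II.13] states that $\mathbb P(u>v)\le2e^{-kv^2/2}$. Integrating gives $\mathbb Ee^{ku^2/4}\le3$, and therefore $\mathbb Ee^{\lambda u}\le3e^{\lambda^2/k}$.

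At $x=(1+ry)^2$ with $|y|\le1+u$, the argument of $U_t$ is $y+r(y^2-1)/2$. It lies in $[-1,1]$ if $|y|\le1$. In all cases, its modulus is at most $1+2u+u^2/2\le\cosh(2\sqrt u)$. Hence
$$|\varphi_t(x)|\le(t+1)r^te^{2t\sqrt u}.$$

We also have $\|G\|\le2e^{2\sqrt u}$. So each of the three blocks has $k$ singular values bounded by $3t\,r^{t-1}e^{2t\sqrt u}$. The block $Q_t$ has $m-k$ further eigenvalues, all equal to $(-r^2)^t$. Their $2q$-th powers sum to at most $mr^{4tq}\le kr^{2q(t-1)}$.

Now use $2\sqrt u\le\gamma+u/\gamma$ and take $\lambda=2tq/\gamma$, for which $\lambda^2/k\le2tq\gamma$. This gives
$$\mathbb E\operatorname{tr}(ZZ^\top)^q\le2k(3t\,r^{t-1})^{2q}\,\mathbb Ee^{4tq\sqrt u}\le6k\big(3t\,r^{t-1}e^{2\gamma t}\big)^{2q}.$$
Lemma 3 transfers this bound to general $D$. By (9), $\|T^t\|$ is at most twice the largest of the three block norms. ∎

#### Proof of (i)

Let $K:=4/\gamma$, $s:=e^{5\gamma}r\le e^{-\gamma}$ and $t_0:=\lfloor\gamma^3k/2\rfloor$. For $1\le t\le t_0$, apply Lemma 4 and Markov's inequality with $q=\lfloor\gamma^3k/(2t)\rfloor\ge\gamma^3k/(4t)$. Outside an event of probability $9k^2e^{-\gamma^4k/2}$,
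$$\|T^t\|\le6t\,r^{t-1}e^{3\gamma t}\le Ks^{t-1}e^{-\gamma t}\qquad(1\le t\le t_0).$$
The hypothesis $k\ge C\log(2m/k)$ ensures $e^{\gamma t_0}\ge K/s$, so $\|T^{t_0}\|\le s^{t_0}$. Any $t\ge1$ can be written as $jt_0+t'$ with $1\le t'\le t_0$. Submultiplicativity then gives $\|T^t\|\le Ks^{t-1}$. The case $t=0$ is trivial.

#### Proof of (ii)

On the event of (i), Theorem 1 and (9) give $B_\tau\succ0$ and
$$\operatorname{tr}B_\tau^{-1}-m=\sum_{t\ge1}(-1)^t\operatorname{tr}Q_t.\tag{11}$$
Since $ms^2=e^{10\gamma}k$, there is an integer $t_1$, depending only on $\gamma$, such that
$$\sum_{t>t_1}|\operatorname{tr}Q_t|\le\frac{mKs^{t_1}}{1-s}\le\frac{\gamma^2k}{16}.$$
For $t\le t_1$, we bound the mean and the fluctuations of $\operatorname{tr}Q_t$ separately.

*The mean.* Expand $\mathbb E\operatorname{tr}Q_t$ as in (10). A surviving pairing defines a connected multigraph whose vertices are its $V$ classes and whose $t$ edges are its pairs. As $k\le m$, it contributes at most $m^{V-t}$.

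The degree of a class equals its number of positions. Only the position that closes the trace can form a class by itself, so the graph has at most one leaf. It is therefore not a tree, and $V\le t$. Hence $0\le\mathbb E\operatorname{tr}Q_t\le(2t-1)!!$.

*The fluctuations.* Since $GD^2$ is a block of $T$, the differential of $T$ satisfies $\|\mathrm dT\|_F\le2(1+\|T\|)\|\mathrm dG\|_F$. Also,
$$|\mathrm d\operatorname{tr}Q_t|\le\sqrt m\;t\,\|T\|^{t-1}\|\mathrm dT\|_F.$$
As a function of the standard Gaussian matrix $\sqrt m\,G$, the variable $\operatorname{tr}Q_t$ therefore has gradient norm at most $2t(1+\|T\|)^t$.

For a polynomial $F$ in standard Gaussian variables, the Maurey–Pisier inequality [21] states that
$$\|F-\mathbb EF\|_{L^{2q}}\le C\sqrt q\;\big\|\,\|\nabla F\|\,\big\|_{L^{2q}}.$$
Take $q=\lfloor\gamma^3k/(2t_1)\rfloor$. Lemma 4, applied with $(1,tq)$ in place of $(t,q)$, bounds the last norm by a constant depending only on $\gamma$. By Markov's inequality, $|\operatorname{tr}Q_t|\le C\sqrt k$ for all $t\le t_1$, outside an event of probability $t_1e^{-2q}$.

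For large $k$, (11) now gives $|\operatorname{tr}B_\tau^{-1}-m|\le\gamma^2k/8$. With $\mathcal H$ as in (4), this implies $|\mathcal H(1-\tau)-1|\le\gamma^2k/(4m)$. Since $\mathcal H(1-\widehat\tau)=1$ and $\mathcal H'\ge1$, part (ii) follows. The failure probabilities sum to at most $e^{-ck}$. ∎

### B.2 Sparse embeddings: proof of Theorem 3

We use three published results.

- **Subspace embedding [22].** If $U_1$ has $k$ orthonormal columns and $m\ge Ck\ell$, then $\|U_1^\top S^\top SU_1-I\|\le1/4$ with probability at least $1-\beta/2$.
- **Matrix Bernstein [23].** Let $Z_i$ be independent centered matrices with both dimensions at most $n$. Suppose that $\|Z_i\|\le R$, and that $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $R^2$. For any fixed $c>0$, we have $\|\sum Z_i\|\le C\ell R$ with probability at least $1-c\beta$.
- **Decoupling [24].** For independent variables $S_i$, an independent copy $(S_i')$ and Banach-valued functions $F_{ij}$,
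$$\mathbb P\Big(\Big\|\sum_{i\ne j}F_{ij}(S_i,S_j)\Big\|\ge x\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}F_{ij}(S_i,S'_j)\Big\|\ge x\Big).$$

**Lemma 5.** *For a fixed $n\times n$ matrix $M\succeq0$, with probability at least $1-\beta/4$,*
$$\Big\|SMS^\top-\frac{\operatorname{tr}M}mI\Big\|\le C\ell^2\Big(\|M\|+\frac{\|M\|_F}{\sqrt m}\Big).$$

*Proof.* The columns $S_i$ of $S$ are centered unit vectors with covariance $I/m$. The diagonal part $\sum_iM_{ii}(S_iS_i^\top-I/m)$ has summands of norm at most $\|M\|$ and variance at most $\|M\|_F^2/m$. Bernstein's inequality bounds it as required.

For a fixed matrix $Z$ with rows $z_i^\top$ and at most $n$ columns, the same inequality applied to $SZ=\sum_iS_iz_i^\top$ gives
$$\|SZ\|\le C\ell\big(\|Z\|+\|Z\|_F/\sqrt m\big).\tag{12}$$
Let $M'$ be the off-diagonal part of $M$. Its operator and Frobenius norms are at most those of $M$. By decoupling, it suffices to bound $SM'S'^\top$. Apply (12) first to $S'M'$. Then apply it conditionally on $S'$ to $Z=M'S'^\top$, which satisfies $\|Z\|_F\le\sqrt m\|Z\|$. ∎

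Let $\alpha:=c/\ell^2$ for a small constant $c$. Split $D=D_1+D_2$, where $D_1$ keeps the coordinates with $a_j>\alpha$, and put $X_i:=SUD_i$. There are at most $d_2/\alpha^2$ such coordinates. For large $C_1$, this number is less than $m$, and the subspace embedding bound gives
$$\|X_1^\top X_1-D_1^2\|\le1/4.\tag{13}$$

Put $\epsilon_0:=1/200$ and $\tau_2:=\operatorname{tr}(D_2^2)/m$. Apply Lemma 5 to $UD_2^2U^\top$ and to $UD_2^4U^\top$. For small $c$ and large $C_1$, we obtain
$$\|X_2X_2^\top-\tau_2I\|\le C\ell^2\big(\alpha+\sqrt{d_2/m}\big)\le\epsilon_0,$$
$$\|X_2D_2\|^2\le d_2/m+C\ell^2\alpha\big(\alpha+\sqrt{d_2/m}\big)\le\epsilon_0^2 .$$
These three events hold together with probability at least $1-\beta$.

**The shift.** We have
$$YY^\top=X_1(I-D_1^2)^{-1}X_1^\top+X_2X_2^\top+X_2D_2(I-D_2^2)^{-1}D_2X_2^\top .$$
The first term is positive semidefinite and singular. The sum of the other two is within $2\epsilon_0$ of $\tau_2I$. Hence $|\tau-\tau_2|\le2\epsilon_0$.

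**Stability.** Write
$$T_\tau=\begin{pmatrix}X_1\\-D_1\end{pmatrix}\begin{pmatrix}X_1^\top&D_1\end{pmatrix}+\begin{pmatrix}X_2X_2^\top-\tau I&X_2D_2\\-D_2X_2^\top&-D_2^2\end{pmatrix}.$$
The two factors of the first term have norm at most $\sqrt3$, and their product in the reverse order is $X_1^\top X_1-D_1^2$. By (13), the first term is $(3,1/4)$-stable. The second term has norm at most $4\epsilon_0\le1/48$. Lemma 1 with $\theta=1$ shows that $T_\tau$ is $(6,1/2)$-stable.

**The smallest eigenvalue of $C_S$.** Split a vector as $v=v_1+v_2$ along the same coordinates, and let $\xi:=v^\top C_Sv$. Then $\|v_2\|^2\le2\xi$, and
$$\|Xv_1\|^2\le2\|Xv\|^2+2n\|v_2\|^2\le(2+4n)\xi.$$
By (13),
$$\tfrac34\|v_1\|^2\le v_1^\top(I-D^2)v_1+\|Xv_1\|^2\le(3+4n)\xi.$$
Therefore $\|v\|^2\le12n\xi$. ∎

## C Proofs of auxiliary results

### C.1 Proof of Lemma 1

Expand $(T+E)^t$. A term with $j$ factors $E$ contains $j+1$ powers of $T$, whose exponents sum to $t-j$. Thus
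$$\|(T+E)^t\|\le\sum_{j=0}^t\binom tj\|E\|^j\Big(\frac Ks\Big)^{j+1}s^{t-j}\le\frac Ks\big((1+\theta)s\big)^t .\qquad∎$$

### C.2 Proof of Lemma 2

Add a first round that queries $\Gamma^\top u$ and a last round that queries $\Gamma y$. After orthogonalization, the queries are $\Gamma^\top u_1,\Gamma v_1,\dots,\Gamma^\top u_q,\Gamma v_q$. Here $\mathsf U=(u_i)$ and $\mathsf V=(v_i)$ have orthonormal columns, $u_1=u$, and $y=\mathsf Vc$ for some vector $c$.

Let $\psi_i$ be the component of $\Gamma^\top u_i$ orthogonal to $v_1,\dots,v_{i-1}$. Let $\xi_i$ be the component of $\Gamma v_i$ orthogonal to $u_1,\dots,u_i$. Conditionally on the preceding answers, the block of $\Gamma$ orthogonal to all previous left and right queries still has independent Gaussian entries. So each $\psi_i$ and $\xi_i$ is conditionally $\mathcal N(0,I/k)$ on the stated orthogonal complement.

For $\Xi=(\xi_i)$ this gives $\mathbb E\|\Xi^\top\Xi-I\|_F^2\le3q^2/k$, and the same bound holds for $\Psi=(\psi_i)$. With probability at least $1-96q^4/k\ge0.9$, both Gram matrices are within $1/(4q)$ of the identity. Assume that this holds.

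By construction, $\Gamma\mathsf V=\Xi+\mathsf U\Psi^\top\mathsf V$. The matrix $\Xi^\top\mathsf U$ is strictly upper triangular, and $\Psi^\top\mathsf V$ is upper triangular. Their product $R$ therefore satisfies $R^q=0$ and $\|R\|\le1+1/(4q)$. The finite Neumann series gives $\|(I+R)^{-1}\|\le2q$, and hence $\|(\Xi^\top\Xi+R)^{-1}\|\le4q$.

Let $z:=\Gamma y-u$. Since $\Xi^\top u=0$, we have
$$\Xi^\top z=(\Xi^\top\Xi+R)c,\qquad u^\top z=\psi_1^\top\mathsf Vc-1.$$
Consequently, $1\le\|z\|+4q\|\Psi\|\|\Xi\|\|z\|\le6q\|z\|$. ∎
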